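# Clipped Hebbian Learning Attains the Optimal Capacity of Sparse Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory stores binary patterns as stable states of a network of threshold neurons. For sparse patterns, replica calculations of Gardner and of Gutfreund and Stein predict the best capacity over all weight matrices, and mean-field theory suggests that a clipped Hebbian rule reaches it. These calculations are not rigorous, and they do not cover the logarithmic sparsity of the Willshaw network.

We determine the optimal capacity for every set of allowed synaptic values, whenever the number of active neurons diverges and their fraction vanishes. Below an explicit threshold, a one-shot clipped Hebbian rule reproduces the patterns with vanishing relative error. Above it, no weight matrix does. When the activity is more than logarithmic, a polynomial-time repair makes every pattern an exact fixed point. This proves the predicted capacities of 0.721, 0.459 and 0.292 bits per synapse for real, $\pm1$ and $0/1$ weights. We also show that Willshaw's $\ln 2$ bits is the maximum for two-valued synapses over all these sparsities. In contrast, real weights reach 0.837 bits at logarithmic sparsity, which exceeds Gardner's limit.

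## 1 Introduction

A recurrent network of $n$ threshold neurons memorizes a pattern by making it a stable state [1, 2]. Many more patterns fit when each one activates only a small fraction $f$ of the neurons. In hardware, and plausibly in the brain, a synapse takes few values and is set from the activity of its two endpoints alone. A basic question is how much capacity these two restrictions cost.

**Existing Works.** One line of work analyzes particular rules. With logarithmically many active neurons, the binary Willshaw rule stores $\ln2\approx0.693$ bits per synapse [1, 3]. For small constant $f$, mean-field theory gives the covariance rule a capacity approaching $0.721$ bits [4].

A second line estimates the best weight matrix by the replica method, letting $n\to\infty$ and then $f\to0$. It predicts $0.721$ bits for real weights [5], about $0.46$ for $\pm1$ weights, and about $0.29$ for $0/1$ weights [6, 7]. The last value is below Willshaw's, a discrepancy examined in [7, 8]. Feng and Brunel [9] concluded from mean-field equations that a binarized Hebbian rule is asymptotically optimal among all binary matrices. To our knowledge, this optimality has not been proved, and the optimum at logarithmic sparsity has not been determined.

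**Our Goal.** We ask for the exact capacity of sparse associative memory, for any synaptic values and any rate at which $f$ vanishes, provided $fn\to\infty$. We also ask whether a local one-shot rule attains it.

**Our Proposal.** Each synapse counts the patterns in which both endpoints are active and clips this count to an allowed value. The effect of clipping on the input of a neuron can be computed exactly, which gives a lower bound on the capacity.

The main task is the matching upper bound. Weights may be unbounded and chosen after seeing all patterns, and Gaussian approximations fail for very sparse inputs. We show that any successful neuron survives a truncation of its largest weights. After truncation, an exponential change of measure bounds its false-positive probability from below.

Our contributions are as follows.

- We give one formula for the optimal capacity and show that a clipped Hebbian rule attains it (Theorems 1 and 2).
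- We show that two-valued synapses never exceed $\ln2$ bits under sparse coding, while three values already exceed Gardner's limit (Corollary 2).
- For $fn\gg\ln n$, we attain the same capacity with no errors in polynomial time (Theorem 3).

**Table 1.** Optimal capacity in bits per synapse. Dashes mark values of formula (3) that we do not evaluate.

| Weights | $fn\gg\ln n$ | Best over all sparsities |
|---|---|---|
| Real | $1/(2\ln2)\approx0.721$ | at least $0.837$ |
| Nonnegative | $1/(4\ln2)\approx0.361$ | – |
| $\pm1$ | $1/(\pi\ln2)\approx0.459$ | – |
| $0/1$ | $0.292$ | – |
| Any two values | $0.459$ | exactly $\ln2$ |
| Any three values | $0.584$ | at least $0.795$ |

**Roadmap.** Sections 2 and 3 give the tools and the model. Section 4 describes the rule, and Section 5 states its optimality. Section 6 treats exact storage. Sections 7 and 8 discuss related work and conclude. All proofs are in the appendices.

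## 2 Preliminaries

### 2.1 Notation

Limits are taken as $n\to\infty$. The letters $c,K$ denote positive constants independent of $n$. Put $h(r)=r\ln r-r+1$, and let $\mathrm{Clip}$ be the projection onto $[-1,1]$.

For $0<\ell<\infty$, let $Z_\ell=(N-\ell)/\sqrt\ell$ with $N\sim\mathrm{Poisson}(\ell)$, and let
$$c_\ell(y)=\ell\big(e^{y/\sqrt\ell}-1-y/\sqrt\ell\big).$$
Let $Z_\infty$ be standard normal and $c_\infty(y)=y^2/2$. For any $N\ge0$, with $y=\sqrt\ell\,u$ and $z=(N-\ell)/\sqrt\ell$,
$$uN-\ell(e^u-1)=yz-c_\ell(y)\le \ell\,h(N/\ell).\tag{1}$$

### 2.2 Probabilistic Tools

**(F1) Chernoff bounds.** If $N$ is binomial with mean $\ell$, then $P(\ell h(N/\ell)\ge s)\le2e^{-s}$. Also, $P(N\ge r)\le(e\ell/r)^r$ for $r>\ell$.

**(F2) Empirical laws.** The empirical distribution function of $d$ i.i.d. variables is uniformly within $t$ of the true one, except with probability $2e^{-2dt^2}$ [10]. If the variables satisfy $P(|Y|\ge s)\le2e^{-s}$ and $t\le1$, their average is within $t$ of its mean, except with probability $2e^{-cdt^2}$ (Bernstein's inequality).

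**(F3) Relative VC bound** [11, Theorem 5.1]. Take a class of VC dimension at most $D$ and $r\ge D$ i.i.d. samples. With probability at least $1-\delta$, every set $A$ in the class satisfies
$$P(A)\le2\hat P(A)+K\,\frac{D\ln(2er/D)+\ln(4/\delta)}{r}.$$

**(F4) Ramanujan's inequality** [12]. If $T$ is a positive integer and $N\sim\mathrm{Poisson}(T)$, then $P(N<T)+\frac12P(N=T)\ge\frac12$.

## 3 Problem Formulation and Existing Rules

### 3.1 Problem Formulation

The patterns $\xi^1,\dots,\xi^m\in\{0,1\}^n$ have i.i.d. Bernoulli$(f)$ entries. We assume $f\to0$ and $k:=fn\to\infty$. A network has weights $W_{ij}$ for $i\ne j$ and real thresholds $\theta_i$. Its update is
$$\mathcal T(x)_i=\mathbf 1\Big\{\sum_{j\ne i}W_{ij}x_j\ge\theta_i\Big\}.$$
We measure Hamming errors relative to the expected number of active neurons:
$$\mathrm{err}=\frac1{mk}\sum_{\mu=1}^m d_H\big(\mathcal T(\xi^\mu),\xi^\mu\big).$$
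Exact storage means $\mathrm{err}=0$. Define
$$L=\ln(1/f),\qquad M=mf,\qquad I_n=\frac{ML}{n},\qquad \lambda_n=mf^2=\frac{I_nk}{L}.\tag{2}$$

A pattern has entropy $(1+o(1))kL$, so $I_n$ is the conventional load in nats per directed synapse. Dividing by $\ln2$ gives bits. The parameter $\lambda_n$ is the mean of the count
$$N_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu.$$
Throughout, $I_n\to I\in(0,\infty)$ and $\lambda_n\to\lambda\in[0,\infty]$.

**Remark 1.** Since $\ln n=L+\ln k$, the cases $\lambda=0$, $0<\lambda<\infty$ and $\lambda=\infty$ correspond to $k\ll\ln n$, $k\asymp\ln n$ and $k\gg\ln n$. The level $f$ may vanish arbitrarily slowly. A diagonal argument therefore covers the iterated limit used in [5, 6, 9].

### 3.2 Synapse Model

An *alphabet* is a nonempty subset of $\mathbb R$. A *synapse model* is a nonempty family $\mathcal F$ of alphabets that is closed under positive scaling. Scaling is free, because thresholds can be scaled too. A network is *admissible* if the incoming weights of each neuron lie in some alphabet of $\mathcal F$.

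For example, $\{\{-t,t\}:t>0\}$ describes $\pm1$ weights. The family of all sets with at most $q$ elements describes $q$-valued synapses.

### 3.3 Existing Solutions

The Willshaw rule is $W_{ij}=\mathbf 1\{N_{ij}\ge1\}$. The covariance rule is $W_{ij}=\sum_\mu(\xi_i^\mu-f)(\xi_j^\mu-f)$, and [9] studies a binarized version of it. Each rule is tuned to one range of sparsities. An analysis of such a rule also says nothing about weights found by global optimization.

## 4 Our Proposal

### 4.1 The General Framework

Fix a neuron $i$. Call pattern $\mu$ *positive* if $\xi_i^\mu=1$ and *negative* otherwise. Let $M_i$ be the number of positive patterns. For weights $(u_j)_{j\in J}$ on a set of inputs $J\subseteq[n]\setminus\{i\}$, define the score
$$S_\mu(u)=\sum_{j\in J}\big(u_j\xi_j^\mu-f(e^{u_j}-1)\big).$$
Unless stated otherwise, $J$ contains all inputs.

If the weights are independent of $\xi^\mu$, then $Ee^{S_\mu}\le1$. A score threshold slightly above $L$ thus makes the false-positive probability $o(f)$. It remains to make the positive scores large. Their average is
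$$\frac1{M_i}\sum_j\big(u_jN_{ij}-fM_i(e^{u_j}-1)\big),$$
which can be maximized one synapse at a time.

### 4.2 The Strawman Method

Without constraints, the maximizer is $u_j=\ln\big(N_{ij}/(fM_i)\big)$. This is essentially the Bayesian rule of Lansner and Ekeberg [13]. It takes unboundedly many values, including $-\infty$, so it must be adapted to the synapse model.

### 4.3 Clipping to an Alphabet

We restrict the maximization to the allowed values. By (1), the resulting score is governed by
$$\boxed{\,C(\lambda)=\sup_{\mathcal W\in\mathcal F}\;E\sup_{y\in\mathcal W}\big\{yZ_\lambda-c_\lambda(y)\big\}\,}\tag{3}$$
for $\lambda\in(0,\infty]$. Set $C(0)=0$.

Suppose $I<C(\lambda)$. Apply monotone convergence along a countable dense subset of a nearly optimal alphabet. This gives a finite subset $\mathcal Y$ of that alphabet and $\eta\in(0,1/2)$ such that
$$C_{\mathcal Y}:=E\max_{y\in\mathcal Y}\{yZ_\lambda-c_\lambda(y)\}>(1+6\eta)I.\tag{4}$$
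Necessarily $|\mathcal Y|\ge2$. Define
$$Q_\ell(N)=\arg\max_{u\in\mathcal Y/\sqrt\ell}\{uN-\ell(e^u-1)\},$$
breaking ties upward. This is a nondecreasing step function of $N$.

**Lemma 1.** Condition on $(\xi_i^\mu)_\mu$ and let $u_j=Q_\ell(N_{ij})$ for $j\in J$.

(a) Given the weights, the negative scores are independent and satisfy $P(S_\mu\ge s)\le e^{-s}$.

(b) Suppose $M_i/M\to1$, $\ell/\lambda_n\to1$ and $|fM_i-\ell|=o(\sqrt{\lambda_n})$. Then every positive score satisfies
$$ES_\mu=\frac{|J|}{n}\Big(\frac{C_{\mathcal Y}}{I}+o(1)\Big)L,\qquad \mathrm{Var}\,S_\mu=O(L).$$

### 4.4 The Complete Algorithm

**Algorithm 1: Clipped Hebbian learning.**

1. Compute the counts $N_{ij}$ in one pass over the patterns.
2. Set $W_{ij}=Q_{\lambda_n}(N_{ij})$.
3. Set $\theta_i=f\sum_{j\ne i}(e^{W_{ij}}-1)+(1+2\eta)L$.

The resulting matrix is symmetric, and all its entries lie in one finite alphabet.

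## 5 Theoretical Analysis

### 5.1 Storage below the Threshold

**Theorem 1.** If $I<C(\lambda)$, then Algorithm 1 outputs an admissible network with $E[\mathrm{err}]\to0$.

Lemma 1 and Theorem 1 are proved in Appendix A.

**Remark 2.** The proof shows that, in expectation, all but $o(mk)$ pairs $(i,\mu)$ are correct with margin $\eta L$. If $\lambda<\infty$, the weights are bounded and $L\asymp k$. Flipping $ck$ inputs then cannot overcome this margin, for a small constant $c$. Hence, for almost all patterns, every state within distance $ck$ is mapped to distance $o(k)$ and stays there under iteration.

### 5.2 Impossibility above the Threshold

**Theorem 2.** If $I>C(\lambda)$, then there is $\varepsilon>0$ such that, with probability tending to one, every admissible network has $\mathrm{err}\ge\varepsilon$.

The proof is in Appendix B. The bound applies to asymmetric matrices and arbitrary thresholds, however they are computed. Local one-shot learning therefore loses nothing at leading order.

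### 5.3 Explicit Capacities

**Corollary 1.** If $k\gg\ln n$, the threshold number of patterns is
$$m=(1-\mathcal D+o(1))\,\frac{n}{2f\ln(1/f)},\qquad \mathcal D=\inf_{\mathcal W\in\mathcal F}E\,\mathrm{dist}(Z_\infty,\mathcal W)^2.$$

The fraction of capacity lost is thus the distortion of the best allowed quantizer of a standard Gaussian. For $\pm1$ weights, the threshold is $n/(\pi f\ln(1/f))$, and Algorithm 1 takes the sign of a shifted count. This proves the optimality predicted in [9], under the error criterion of Section 3.

**Corollary 2.** Let $0<\lambda<\infty$ and $N\sim\mathrm{Poisson}(\lambda)$.

(a) For real weights, $C(\lambda)=E[N\ln(N/\lambda)]$.

(b) For $q$-valued synapses,
$$C(\lambda)=\lambda\sup_{Q:\mathbb Z_{\ge0}\to[q]}\mathrm{KL}\big(Q(N+1)\,\|\,Q(N)\big).$$

(c) For two-valued synapses, the maximum of $C$ over $[0,\infty]$ is $(\ln2)^2$ nats, or $\ln2$ bits. It is attained only at $\lambda=\ln2$, by the Willshaw quantizer $\mathbf 1\{N\ge1\}$.

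Appendix C proves both corollaries and derives Table 1.

**Remark 3.** In (c), the maximum occurs at $k\sim\log_2n$. The two weight values are $\ln2$ and a large negative number. This is the Willshaw matrix, rescaled and combined with uniform inhibition.

## 6 Extension to Exact Storage

The replica calculations of [5, 6] require every pattern to be a fixed point. We now remove the errors left by the Hebbian rule when $k\gg\ln n$. As in the multiscale majority algorithm of Kim and Roche [14], we reserve shrinking blocks of synapses for the constraints that are still unsatisfied.

Fix a small constant $\gamma>0$. Let $s_*$ be the least integer $s\ge1$ with $2^sL\ge\ln n$, and put $\rho_s=2^{-s}\eta L$.

**Algorithm 2: Clipped Hebbian learning with repair, for neuron $i$.**

1. Put $\ell=fM_i$ and $b_\mu=2\xi_i^\mu-1$. Choose two points $\bar u\pm\omega$ of $\mathcal Y/\sqrt\ell$, with $\omega>0$.
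2. Reserve disjoint blocks of inputs $J_1,\dots,J_{s_*}$, with $|J_s|=\lfloor\gamma8^{-s}n\rfloor$. Let $J_0$ contain the other inputs.
3. On $J_0$, set $u_j=Q_\ell(N_{ij})$. Using the scores on $J_0$, define the margins $g_\mu^0=b_\mu(S_\mu-(1+2\eta)L)$.
4. For $s=1,\dots,s_*$:
   - Compute the deficits $\delta_\mu^{s-1}=(\rho_{s-1}-g_\mu^{s-1})_+$ and put $a_\mu=2\delta_\mu^{s-1}/(\omega f|J_s|)$.
   - For each $j\in J_s$, independently draw a sign $\epsilon_j$ with mean $\mathrm{Clip}\big(\sum_\mu a_\mu b_\mu(\xi_j^\mu-f)\big)$. Set $u_j=\bar u+\omega\epsilon_j$.
   - Set $g_\mu^s=g_\mu^{s-1}+b_\mu\sum_{j\in J_s}u_j(\xi_j^\mu-f)$.
5. Output $W_{ij}=u_j$ and
$$\theta_i=(1+2\eta)L+f\sum_{j\in J_0}(e^{u_j}-1)+f\sum_{s\ge1}\sum_{j\in J_s}u_j.$$

**Theorem 3.** Suppose $k/\ln n\to\infty$ and $I<C(\infty)$. For sufficiently small $\gamma$, Algorithm 2 runs in polynomial time and outputs an admissible network in which, with probability tending to one, all $m$ patterns are exact fixed points.

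The proof is in Appendix D. Together with Theorem 2, it shows that Corollary 1 also gives the capacity for exact storage.

## 7 Related Works

### 7.1 Sparse and Clipped Learning Rules

Sompolinsky [15] described clipping as an additional source of static noise. Large-deviation estimates for particular sparse rules appear in [3, 16, 17], and rigorous bounds for several such rules appear in [18]. Knoblauch [19] derived an optimal local rule under a naive Bayes assumption and related it to the Willshaw and covariance rules. He also analyzed thresholded rules for binary synapses [20].

Algorithm 1 belongs to this family, and Theorem 1 makes that kind of analysis precise for general alphabets. The comparison with all weight matrices in Theorem 2 is the main new step.

### 7.2 Perceptron Capacity

For dense unbiased inputs, Gardner's formula for real weights was proved in [21], and the binary perceptron was analyzed in [22, 23]. The closest rigorous result we know is due to Li, Schramm and Zhou [24]. For $\pm1$ weights and Gaussian inputs, they show that the capacity at margin $\kappa\to\infty$ is asymptotic to $2/(\pi\kappa^2)$ and is attained efficiently.

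That result is the Gaussian analogue of our $\pm1$ case, with $\kappa^2$ playing the role of $2L$. Our problem has sparse inputs, general alphabets, and about $1/f$ negative constraints for each positive one. At logarithmic sparsity, its answer differs from the Gaussian one.

## 8 Conclusion

Formula (3) is the optimal capacity of a sparse associative memory, and clipping a Hebbian count attains it. The cost of discrete synapses is a scalar quantization problem, which is Poisson at logarithmic sparsity and Gaussian above it.

Our results are asymptotic and concern i.i.d. patterns. For $k\gg\ln n$, we prove one-step accuracy of Algorithm 1 and exact fixed points for Algorithm 2, but no basin of attraction of radius proportional to $k$. The repaired matrix need not be symmetric. The capacity for exact storage at $k\asymp\ln n$ remains open.

## References

[1] D. Willshaw, O. Buneman, H. Longuet-Higgins. Non-holographic associative memory. *Nature*, 1969.

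[2] J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.

[3] G. Palm. On associative memory. *Biol. Cybern.*, 1980.

[4] M. Tsodyks, M. Feigel'man. The enhanced storage capacity in neural networks with low activity level. *Europhys. Lett.*, 1988.

[5] E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 1988.

[6] H. Gutfreund, Y. Stein. Capacity of neural networks with discrete synaptic couplings. *J. Phys. A*, 1990.

[7] N. Brunel. Storage capacity of neural networks: effect of the fluctuations of the number of active neurons per memory. *J. Phys. A*, 1994.

[8] J.-P. Nadal. Associative memory: on the (puzzling) sparse coding limit. *J. Phys. A*, 1991.

[9] Y. Feng, N. Brunel. Storage capacity of networks with discrete synapses and sparsely encoded memories. arXiv:2112.06711.

[10] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

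[11] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probab. Stat.*, 2005.

[12] G. Watson. Theorems stated by Ramanujan (V): approximations connected with $e^x$. *Proc. London Math. Soc.*, 1929.

[13] A. Lansner, Ö. Ekeberg. A one-layer feedback artificial neural network with a Bayesian learning rule. *Int. J. Neural Syst.*, 1989.

[14] J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*, 1998.

[15] H. Sompolinsky. Neural networks with nonlinear synapses and a static noise. *Phys. Rev. A*, 1986.

[16] J.-P. Nadal, G. Toulouse. Information storage in sparsely coded memory nets. *Network*, 1990.

[17] A. Dubreuil, Y. Amit, N. Brunel. Memory capacity of networks with stochastic binary synapses. *PLoS Comput. Biol.*, 2014.

[18] V. Gripon, J. Heusel, M. Löwe, F. Vermet. A comparative study of sparse associative memories. *J. Stat. Phys.*, 2016.

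[19] A. Knoblauch. Neural associative memory with optimal Bayesian learning. *Neural Comput.*, 2011.

[20] A. Knoblauch. Zip nets: efficient associative computation with binary synapses. *IJCNN*, 2010.

[21] M. Shcherbina, B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.*, 2003.

[22] J. Ding, N. Sun. Capacity lower bound for the Ising perceptron. *STOC*, 2019.

[23] B. Huang. Capacity threshold for the Ising perceptron. *FOCS*, 2024.

[24] S. Li, T. Schramm, K. Zhou. Discrepancy algorithms for the binary perceptron. *STOC*, 2025.

[25] J. Max. Quantizing for minimum distortion. *IRE Trans. Inf. Theory*, 1960.

[26] P. Zhao et al. Robust estimation of sparse numerical vectors under local differential privacy. arXiv:2607.27815.

## A Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

(a) The weights depend only on the positive patterns. For a negative pattern,
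$$E\big[e^{\sum_ju_j\xi_j^\mu}\,\big|\,u\big]=\prod_j\big(1+f(e^{u_j}-1)\big)\le e^{f\sum_j(e^{u_j}-1)}.$$
Markov's inequality gives the claim.

(b) The score is a sum of $|J|$ i.i.d. terms. The positive patterns are exchangeable, so $E[u_j\xi_j^\mu]=E[u_jN_{ij}]/M_i$. Therefore
$$ES_\mu=\frac{|J|}{M_i}\,E\big[u_jN_{ij}-fM_i(e^{u_j}-1)\big].$$
Both $|u_j|$ and $|e^{u_j}-1|$ are at most $K/\sqrt{\lambda_n}$. Replacing $fM_i$ by $\ell$ thus changes the last expectation by $o(1)$. By (1), it becomes
$$E\max_{y\in\mathcal Y}\{yz-c_\ell(y)\},\qquad z=(N_{ij}-\ell)/\sqrt\ell.$$

The variable $z$ converges in law to $Z_\lambda$ and has bounded second moment. Since $\mathcal Y$ is finite, the expectation tends to $C_{\mathcal Y}$. The formula for the mean follows from $n/M_i=(1+o(1))L/I$.

Each term of the score has second moment at most $Kf/\lambda_n$. The variance is therefore at most $Kk/\lambda_n=O(L)$. ∎

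### A.2 Proof of Theorem 1

Call neuron $i$ *typical* if $|M_i-M|\le L^{1/4}\sqrt M$. This has probability at least $1-L^{-1/2}$. A typical neuron satisfies $M_i/M\to1$ and
$$|fM_i-\lambda_n|\le L^{1/4}\sqrt{f\lambda_n}=o(\sqrt{\lambda_n}).$$

The neuron fires exactly when $S_\mu\ge(1+2\eta)L$. We bound the expected number of patterns on which its margin is below $\eta L$.

- By Lemma 1(a), negatives with $S_\mu\ge(1+\eta)L$ contribute at most $mf^{1+\eta}=o(M)$.
- For a typical neuron, (4) and Lemma 1(b) give $ES_\mu\ge(1+5\eta)L$ for positives. By Chebyshev's inequality, those with $S_\mu\le(1+3\eta)L$ contribute $O(M/L)$.
- Positives of an atypical neuron contribute $E[M_i;\,i\text{ atypical}]=o(M)$, by Cauchy–Schwarz.

Summing over the neurons gives $o(nM)=o(mk)$. ∎

## B Proof of Theorem 2

In this appendix, fix $\eta\in(0,1/3)$ with $C(\lambda)/I<1-3\eta$.

### B.1 A Semicontinuity Lemma

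For $0<\lambda<\infty$, let $Y=\lambda h(N/\lambda)$, where $N=\lambda+\sqrt\lambda Z_\lambda$. For $\lambda=\infty$, let $Y=Z_\infty^2/2$.

**Lemma 2.** Let $\ell_n\to\lambda\in(0,\infty]$, and let $N_n$ be random variables in $\mathbb Z_{\ge0}$. Put $z_n=(N_n-\ell_n)/\sqrt{\ell_n}$ and $Y_n=\ell_nh(N_n/\ell_n)$. Suppose $z_n\to Z_\lambda$ in law and $EY_n\to EY$. Then, for any $\mathcal W_n\in\mathcal F$,
$$\limsup_n E\sup_{y\in\mathcal W_n}\{yz_n-c_{\ell_n}(y)\}\le C(\lambda).$$

*Proof.* Pass to a subsequence attaining the limit superior. By compactness, we may also assume that the closures of $\mathcal W_n$ converge to a set $\mathcal W_\infty$ in the Hausdorff topology on $[-\infty,\infty]$. Couple the variables so that $z_n\to Z_\lambda$ almost surely. Then $Y_n\to Y$ almost surely.

Extend $F(y)=yZ_\lambda-c_\lambda(y)$ continuously to $y=\pm\infty$. Both limits are $-\infty$, except that $F(-\infty)=\lambda$ when $\lambda<\infty$ and $N=0$. Almost surely,
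$$y_n\to y\in[-\infty,\infty]\quad\Longrightarrow\quad y_nz_n-c_{\ell_n}(y_n)\to F(y).$$
For $\lambda<\infty$, this follows from (1), because the integers $N_n$ eventually equal $N$. For $\lambda=\infty$, use Taylor expansion when $y$ is finite, and $c_\ell(y)\ge c\min(y^2,\sqrt\ell|y|)$ otherwise.

Consequently, both
$$G_n=\sup_{\mathcal W_n}\{yz_n-c_{\ell_n}(y)\}\qquad\text{and}\qquad G_n'=\sup_{\mathcal W_n}F$$
converge almost surely to $G=\max_{\mathcal W_\infty}F$. By (1), $Y_n-G_n\ge0$. Fatou's lemma gives $\limsup EG_n\le EG$.

If $\mathcal W_\infty$ has no finite point, then $EG=-\infty$. Otherwise $G_n'\ge-K(1+|Z_\lambda|)$ for large $n$. Fatou's lemma then gives $EG\le\liminf EG_n'\le C(\lambda)$. ∎

### B.2 Regular Neurons

Fix $i$, put $d=n-1$, and let $x^\mu\in\{0,1\}^d$ be $\xi^\mu$ without coordinate $i$. Let $X$ be a fresh vector of $d$ i.i.d. Bernoulli$(f)$ entries. For a nonempty set $U$ of positive patterns, put
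$$N_j^U=\sum_{\mu\in U}x_j^\mu,\qquad \ell_U=f|U|.$$

Call the neuron *regular* if the following hold.

- **(R1)** It is typical in the sense of Appendix A.2, and at least $M/2$ positive patterns have $x^\mu\ne0$.
- **(R2)** $\max_{j\ne i}N_{ij}\le K(\lambda_n+\ln n)$.
- **(R3)** Every halfspace that contains at most $M$ negative patterns contains $X$ with probability at most $KfL^2$.
- **(R4)** For every $U$, the empirical distribution function of $(N_j^U)_j$ is uniformly within $L^{-1/4}$ of that of $\mathrm{Bin}(|U|,f)$. The empirical mean of $\ell_Uh(N_j^U/\ell_U)$ is within $L^{-1/4}$ of its expectation.

A neuron is regular with probability $1-o(1)$. Condition (R1) follows from Chebyshev's and Markov's inequalities, since $P(X=0)\to0$. Condition (R2) follows from (F1).

For (R3), apply (F3) to the negative patterns, with $D=n$ and $\delta=1/n$. Their number is $(1-o(1))m$, and $m/n=I_n/(fL)$.

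For (R4), apply (F2), using the tail bound in (F1). Each $U$ fails with probability at most $4e^{-cn/\sqrt L}$. There are only $2^{M_i}=e^{O(n/L)}$ sets $U$, so a union bound suffices.

**Lemma 3.** There is $\varepsilon\in(0,1/6)$ such that the following holds for large $n$ and every regular neuron. For every set $U$ of at least $(1-3\varepsilon)M$ positive patterns, every $\mathcal W\in\mathcal F$ and every $u\in\mathcal W^d$,
$$\frac1{|U|}\sum_{\mu\in U}S_\mu(u)\le(1-3\eta)L.$$

*Proof.* Otherwise there are counterexamples along a sequence $n\to\infty$ with $|U|/M\to1$. Write $\ell=\ell_U$, so that $\ell\to\lambda$. Let $N_n$ have the empirical law of $(N_j^U)_j$, and define $z_n,Y_n$ as in Lemma 2. By (1), the left side is at most
$$\frac d{|U|}\,E\sup_{y\in\sqrt\ell\,\mathcal W}\{yz_n-c_\ell(y)\},\tag{5}$$
where $d/|U|=(1+o(1))L/I$.

Suppose $\lambda>0$. By (R4) and the Poisson or central limit theorem, $z_n\to Z_\lambda$ in law. By (R4) and the uniform integrability supplied by (F1), $EY_n\to EY$. Lemma 2 bounds (5) by $(C(\lambda)/I+o(1))L$, a contradiction.

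Suppose $\lambda=0$. For a binomial $N$ with mean $\ell$, size-biasing and Jensen's inequality give
$$E[\ell h(N/\ell)]=E[N\ln(N/\ell)]\le\ell\ln(1+1/\ell)\to0.$$
By (1) and (R4), expression (5) is at most $o(L)$, again a contradiction. ∎

### B.3 Truncation and Change of Measure

We show that a regular neuron makes at least $\varepsilon M$ errors, whatever its weights and threshold. Suppose instead that $w\in\mathcal W^d$ and $\theta$ make fewer. By (R3),
$$P(w\cdot X\ge\theta)\le KfL^2.\tag{6}$$

**Truncation.** Say that a set of inputs *meets* a pattern if it contains one of that pattern's active coordinates. Let $B$ be the largest weight for which $H=\{j:w_j\ge B\}$ meets at least $\varepsilon M$ positive patterns. It exists by (R1).

By (R2), for large $n$,
$$|H|\ge\frac{\varepsilon M}{K(\lambda_n+\ln n)}=\frac{\varepsilon}{Kf(1+\ln n/\lambda_n)}\ge\frac1{fL^2}.\tag{7}$$
The last step uses $\ln n/\lambda_n=L(L+\ln k)/(I_nk)=o(L^2)$.

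Put $v_j=\min(w_j,B)$, so that $v\in\mathcal W^d$. Let $U$ consist of the correctly classified positive patterns that do not meet $\{j:w_j>B\}$. Then
$$|U|\ge M_i-2\varepsilon M\ge(1-3\varepsilon)M,$$
and $v\cdot x^\mu\ge\theta$ for every $\mu\in U$. We will prove
$$P(v\cdot X\ge\theta)\ge\tfrac12f^{1-\eta/2}.\tag{8}$$
Since $v\le w$, this contradicts (6).

**Choice of the tilt.** For $t\ge0$, define $P_t$ by $dP_t/dP\propto e^{tv\cdot X}$. The function $D(t)=\mathrm{KL}(P_t\|P)$ is continuous and vanishes at zero. As $t\to\infty$, it tends to $-\ln P(v\cdot X=\max_x v\cdot x)$, and this maximum is at least $\theta$.

If $D(t)<(1-\eta)L$ for all $t$, then (8) follows. Otherwise choose $t>0$ with $D(t)=(1-\eta)L$, and put $u=tv$.

**Bounds on the tilted weights.** Under $P_t$, the coordinates of $X$ are independent with means $p(u_j)$, where
$$p(s)=\frac{fe^s}{1-f+fe^s}.$$
The divergence of Bernoulli$(p)$ from Bernoulli$(f)$ is at least $fh(p/f)$. Every coordinate in $H$ has $u_j=tB$, so (7) gives $h(p(tB)/f)\le L^3$. Since $h(r)\ge r$ for $r\ge e^2$, we get $p(tB)\le fL^3$. Hence
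$$e^{u_j}\le2L^3\quad\text{for all }j.$$

Uniformly over $e^s\le2L^3$, we have $p(s)(1-p(s))=(1+o(1))fe^s$. Coordinate $j$ contributes
$$\int_0^{u_j}s\,p(s)(1-p(s))\,ds=(1+o(1))f\,h(e^{u_j})$$
to $D(t)$. Therefore $f\sum_jh(e^{u_j})\le2L$.

Now $h(e^s)\asymp\min(s^2,1)$ for $s\le1$, and $h(e^s)\asymp se^s$ for $s\ge1$. It follows that
$$f\sum_ju_j^2e^{u_j}\le KL\ln L,\qquad f^2\sum_j(e^{u_j}-1)^2\le KfL^4=o(1).\tag{9}$$

**Change of measure.** Let $\Lambda=\sum_j\ln(1+f(e^{u_j}-1))$. By (9), $\Lambda=f\sum_j(e^{u_j}-1)+o(1)$. Average the inequalities $t\theta\le u\cdot x^\mu$ over $U$, and apply Lemma 3 with the alphabet $t\mathcal W$. This gives
$$t\theta-\Lambda\le(1-3\eta)L+o(1)\le(1-2\eta)L.\tag{10}$$

Under $P_t$, the log-likelihood ratio $R=u\cdot X-\Lambda$ has mean $(1-\eta)L$. By (9), its variance is $O(L\ln L)$. Chebyshev's inequality shows that the event
$$(1-2\eta)L\le R\le(1-\eta/2)L$$
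has $P_t$-probability at least $1/2$.

On this event, $v\cdot X\ge\theta$ by (10), and $dP/dP_t=e^{-R}\ge f^{1-\eta/2}$. This proves (8).

**Conclusion.** By Markov's inequality, at least $n/2$ neurons are regular with probability $1-o(1)$. Every admissible network then makes at least $\varepsilon Mn/2=\varepsilon mk/2$ errors. ∎

## C Proofs of Corollaries 1 and 2

### C.1 The Formulas

Corollary 1 follows from (2), (3) and the identity $yz-y^2/2=(z^2-(z-y)^2)/2$.

For real, nonnegative and $\pm1$ weights, $C(\infty)$ equals $1/2$, $1/4$ and $1/\pi$, respectively. For $0/1$ weights,
$$C(\infty)=\max_s\frac{\phi(s)^2}{2(1-\Phi(s))}\approx0.2025,$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The optimal Gaussian distortions with two and three levels are $1-2/\pi$ and $0.1902$ [25].

Corollary 2(a) follows because the supremum over $u$ in (1) is $\ell h(N/\ell)$.

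For (b), first partition $\mathbb Z_{\ge0}$ into $q$ cells, and then optimize the weight on each cell $A$. Put $r=P(N\in A)$ and $r'=P(N+1\in A)$. Since $E[N;N\in A]=\lambda r'$, the cell contributes
$$\lambda\sup_u\{ur'-(e^u-1)r\}=\lambda\big(r'\ln(r'/r)-r'+r\big).$$
Summing over the cells proves (b).

Part (a) at $\lambda=4/3$ gives $0.5802$ nats, or $0.837$ bits. Part (b) at $\lambda=1$, with cells $\{0\}$, $\{1\}$ and $\{2,3,\dots\}$, gives $0.5513$ nats, or $0.795$ bits.

### C.2 Proof of Corollary 2(c)

The endpoint values are $C(0)=0$ and $C(\infty)=1/\pi$. For $0<\lambda<\infty$, the maximizing weight is monotone in $N$. It therefore suffices to consider the quantizers $\mathbf 1\{N\ge T\}$ with $T\ge1$. Let $C_T$ be the value of such a quantizer in (b).

For $T=1$ and $x=e^{-\lambda}$, we have $C_1=\ln x\,\ln(1-x)$. Its derivative has the sign of $(1-x)\ln(1-x)-x\ln x$. This expression is strictly concave on $(0,1/2)$ and vanishes at both ends. By symmetry, $C_1$ has its unique maximum $(\ln2)^2>0.48$ at $x=1/2$.

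It remains to show that $C_T\le0.48$ for $T\ge2$. Put
$$a=P(N\le T-2),\qquad p=P(N=T-1),\qquad b=P(N\ge T).$$
For $x\ge0$, we have $(1+x)\ln(1+x)\le x+x^2/2$ and $\ln(1+x)\ge2x/(2+x)$. Hence
$$C_T=\lambda\Big[(b+p)\ln\Big(1+\frac pb\Big)-a\ln\Big(1+\frac pa\Big)\Big]\le\lambda p^2\Big(\frac1{2b}+\frac1{2a+p}\Big)=\frac{2-p}{\Psi},$$
where
$$\Psi=\frac{2b(2a+p)}{\lambda p^2}=2\Big(\sum_{s\ge0}\frac{(T-1)!}{(T+s)!}\lambda^s\Big)\Big(1+2\sum_{s=1}^{T-1}\frac{(T-1)!}{(T-1-s)!}\lambda^{-s}\Big).$$
In particular, $\Psi\ge25/6$ is sufficient.

**Case $T=2$.** Expanding the product gives
$$\Psi\ge\frac2\lambda+\frac53+\frac\lambda2+\frac{7\lambda^2}{60}+\frac{\lambda^3}{45}.$$
This is at least $25/6$ when $\lambda\le1$ or $\lambda\ge2$. For $1\le\lambda\le2$, we have $\Psi\ge11/3$ and $p=\lambda e^{-\lambda}>0.27$. Thus $C_2<0.472$ on this interval.

**Case $T=3$.** Expanding and applying AM–GM to opposite powers of $\lambda$ gives
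$$\frac\Psi2\ge\frac4{3\lambda^2}+\frac5{3\lambda}+\frac{11}{15}+\frac{29\lambda}{180}+\frac{\lambda^2}{36}\ge\frac{11}{15}+2\sqrt{\frac{29}{108}}+\frac2{\sqrt{27}}>2.15.$$

**Case $T\ge4$.** Cauchy–Schwarz eliminates $\lambda$ and gives $\Psi\ge2A_T^2/T$, where
$$A_T=1+\sqrt2\sum_{s=1}^{T-1}\prod_{l=1}^s\sqrt{\frac{T-l}{T+l}}.$$
We need $A_T^2\ge25T/12$. The sequence $A_T$ is increasing, and direct evaluation gives
$$A_4>2.96,\quad A_5>3.41,\quad A_6>3.81,\quad A_7>4.17,\quad A_9>4.81.$$
These values cover $4\le T\le11$.

For larger $T$, use $\sqrt{(T-l)/(T+l)}\ge1-l/T$. With $N'\sim\mathrm{Poisson}(T)$, (F4) and Stirling's bound give
$$\sum_{s=0}^{T-1}\prod_{l=1}^s\Big(1-\frac lT\Big)=\frac{P(N'<T)}{P(N'=T)}\ge\sqrt{\frac{\pi T}2}-\frac12.$$
Hence $A_T\ge\sqrt{\pi T}-1.122$, which exceeds $\sqrt{25T/12}$ for $T\ge12$. ∎

## D Proof of Theorem 3

With probability $1-o(1)$, every neuron satisfies $|M_i-M|\le M^{2/3}$. Fix a neuron $i$ and condition on such a column $(\xi_i^\mu)_\mu$. For large $n$, we have $M_i\le n$ and $m\le ne^L\le n^2$.

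### D.1 Fluctuations within a Block

**Lemma 4.** Let $J$ be a set of inputs with $f|J|\ge10\ln n$. For $j\in J$, let $u_j$ depend only on $(\xi_j^\mu)_\mu$ and on independent private randomness, with $|u_j|\le\kappa$. Put
$$V_\mu=\sum_{j\in J}u_j(\xi_j^\mu-f),\qquad \Delta_\mu=|V_\mu-EV_\mu|,\qquad \sigma^2=\kappa^2f|J|.$$
For a fixed set $\mathcal A$ of patterns, with probability at least $1-n^{-2}$,
$$\max_{\mu\in\mathcal A}\Delta_\mu\le11\sigma\sqrt{\ln n}$$
and, for all $\rho\ge0$,
$$\sum_{\mu\in\mathcal A}(\Delta_\mu-\rho)_+^2\le K\sigma^2\big(|\mathcal A|e^{-\rho^2/(32\sigma^2)}+\ln^2n\big).$$

*Proof.* Fix $r$ patterns and a sign for each. Let $B_j$ be the corresponding signed sum of the variables $\xi_j^\mu-f$. For $0\le2t\kappa\le1$, symmetrization gives
$$Ee^{t(u_jB_j-E[u_jB_j])}\le E\cosh(2tu_jB_j)\le E\cosh(2t\kappa B_j)\le e^{4t^2\kappa^2fr}.$$

Let $n_l=\#\{\mu\in\mathcal A:\Delta_\mu\ge l\sigma\}$. The columns are independent. Take $t=l/(8\sigma)$ and a union bound over patterns and signs. For $l\le4\sqrt{f|J|}$, this gives
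$$P(n_l\ge r)\le\big(2e|\mathcal A|e^{-l^2/16}/r\big)^r.$$

Put $l_*=\lceil10\sqrt{\ln n}\rceil$. With probability at least $1-n^{-2}$, we have $n_{l_*}=0$ and
$$n_l\le2e^2|\mathcal A|e^{-l^2/16}+3\ln n\qquad(l=0,\dots,l_*).$$
This proves the first claim. For the second, put $l_0=\lfloor\rho/\sigma\rfloor$ and use
$$\sum_{\mu\in\mathcal A}(\Delta_\mu-\rho)_+^2\le\sigma^2\sum_{l\ge l_0}(2(l-l_0)+1)\,n_l,\qquad l_0^2\ge\frac{\rho^2}{2\sigma^2}-1.\qquad∎$$

### D.2 The Invariant

Take $\kappa=\max_{y\in\mathcal Y}|y|/\sqrt\ell$, and let $\sigma_s$ be the parameter of Lemma 4 for $J_s$. By (2), $\sigma_0^2\le KL$, and $\sigma_s^2\le K\gamma8^{-s}L$ for $s\ge1$, with $K$ independent of $\gamma$. Fix $\gamma$ so small that
$$(1-\gamma)(1+6\eta)>1+5\eta,\qquad \rho_s^2/\sigma_s^2\ge200\cdot2^sL\quad(s\ge1).\tag{11}$$

We have $\omega\asymp\sqrt{L/k}$ and $2^{s_*}\le2\ln n/L$. Therefore, uniformly in $s\le s_*$,
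$$f|J_s|\ge ck\Big(\frac L{\ln n}\Big)^3\gg\ln n,\qquad \omega f|J_s|\ge c\sqrt{kL}\Big(\frac L{\ln n}\Big)^3\gg\ln n.\tag{12}$$
If $k\le\sqrt n$, these follow from $L\ge\frac12\ln n$ and $k\gg\ln n$. If $k>\sqrt n$, both lower bounds grow polynomially.

We prove that the deficits $\delta_\mu^s=(\rho_s-g_\mu^s)_+$ satisfy
$$\max_\mu\delta_\mu^s\le K\ln n,\qquad \sum_\mu(\delta_\mu^s)^2\le K\big(nLe^{-c2^sL}+\ln^3n\big),\tag{13}$$
with constants independent of $s$. Each stage will fail with probability $O(n^{-2})$.

### D.3 The Hebbian Stage

**Negative patterns.** Here $\delta_\mu^0=(S_\mu-(1+\eta)L)_+$. Apply Lemma 1(a) and (F1). With probability $1-O(n^{-2})$, no such deficit exceeds $5\ln n$, and for each integer $0\le r\le5\ln n$, at most
$$e^2nf^\eta e^{-r}+3\ln n$$
of them exceed $r$. Their squares therefore sum to at most $K(nf^\eta+\ln^3n)$.

**Positive patterns.** Write $S_\mu=V_\mu-A$, where
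$$A=f\sum_{j\in J_0}(e^{u_j}-1-u_j).$$
The terms of $A$ are independent and lie in $[0,KL/n]$. By Hoeffding's inequality, $A\le EA+\eta L$ except with probability $e^{-cn}$.

Lemma 1(b), (4) and (11) give $ES_\mu\ge(1+5\eta)L$. Hence $g_\mu^0\ge2\eta L-\Delta_\mu$, and so
$$\delta_\mu^0\le(\Delta_\mu-\eta L)_+.$$
Lemma 4, applied to the positive patterns, completes (13) for $s=0$.

### D.4 The Repair Stages

Condition on the earlier blocks, and assume (13) at stage $s-1$. The coefficients $a_\mu$ are now fixed, and the columns in $J_s$ are fresh. By (12) and (13), uniformly in $s$,
$$\max_\mu a_\mu=o(1),\qquad f\sum_\mu a_\mu^2\le K64^se^{-c2^{s-1}L}+\frac{K\ln^9n}{n}=o(1).$$

We compute the effect of clipping by conditioning on all summands but one. The same calculation is used for Rademacher projections in [26, Lemma 2]. Let
$$R=b_\mu\sum_{\nu\ne\mu}a_\nu b_\nu(\xi_j^\nu-f).$$
This variable is centered, has variance $o(1)$, and is independent of $\xi_j^\mu$. Thus
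$$\begin{aligned}
b_\mu E[u_j(\xi_j^\mu-f)]&=\omega f(1-f)\,E\big[\mathrm{Clip}(R+(1-f)a_\mu)-\mathrm{Clip}(R-fa_\mu)\big]\\
&\ge\omega f(1-f)\,a_\mu\,P(|R|\le1/2)\\
&\ge\omega fa_\mu/2.
\end{aligned}$$

Summing over $J_s$ gives $b_\mu EV_\mu\ge\delta_\mu^{s-1}$. It follows that $g_\mu^s\ge\rho_{s-1}-\Delta_\mu$. Since $\rho_{s-1}=2\rho_s$,
$$\delta_\mu^s\le(\Delta_\mu-\rho_s)_+.$$
Apply Lemma 4 to all $m\le ne^L$ patterns. Together with (11), it proves (13) at stage $s$. The constants come directly from Lemma 4, so they do not accumulate over the stages.

At the final stage, (11) gives $\rho_{s_*}\ge\sigma_{s_*}\sqrt{200\ln n}$. The maximum bound in Lemma 4 then shows that every deficit is zero. Consequently,
$$b_\mu\Big(\sum_{j\ne i}W_{ij}\xi_j^\mu-\theta_i\Big)=g_\mu^{s_*}\ge\rho_{s_*}>0\qquad\text{for all }\mu.$$

There are $O(\ln\ln n)$ stages, so neuron $i$ fails with probability $o(1/n)$. A union bound over the neurons completes the proof. ∎
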